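# The Hardness of Approximating Optimal Replica Locations under a READ-ONE-WRITE-ALL Policy

Claude

*Autonomous unpublished manuscript*

**Summary.** Cook, Pachl and Pressman proved that placing replicas at minimum communications cost under the READ-ONE-WRITE-ALL policy is NP-complete, and asked how well the minimum can be approximated. We prove that approximation within the factor 1.351 is NP-hard when the update ratio is part of the input. This holds for uniform clients and hop distances in graphs of maximum degree three. The same method raises the inapproximability bound for the *p*-median problem, with every node eligible as a median, from 1.416 to 1.488. For split graphs, the class used in the original NP-completeness proof, the approximation threshold of the replica problem is shown to be exactly 1.278…. All three hardness proofs start from the recently proved Unique Games Theorem.

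**Key words:** Data replication – Facility location – *p*-median problem – Hardness of approximation

## 1 Introduction

Each additional replica of a data object brings the object closer to some of its readers. Under the READ-ONE-WRITE-ALL policy it also adds one more destination to every write. The best compromise depends on the network and on the *update ratio* $u$, the fraction of accesses that are writes.

Cook, Pachl and Pressman [4] studied the cost $mincost(u)$ of the best compromise. Their main theorem says that deciding whether $mincost(u)$ is at most a given number is NP-complete. They left open whether a good approximation can be computed efficiently (Question 5 in [4]).

Algorithms for facility location now come within the factor 1.463… of the optimum. The matching lower bound for facility location does not carry over, because its proof forbids facilities at the clients. In the replica problem every node may hold a replica, and the price of doing so is dictated by the distances in the network. We know of no earlier result that excludes an approximation scheme for it.

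In this paper the NP-completeness theorem is strengthened to a gap of 1.351, on graphs of maximum degree three. The main step is a hardness result for a covering problem, which limits at the same time what can be gained from replicas at the intended locations and from replicas at the clients.

Section 2 reviews earlier work, and Section 3 gives the cost model and the results that we quote. The covering problem is treated in Section 4, and the main theorem in Section 5. Section 6 applies the method to the *p*-median problem. In Section 7 we find the exact approximation threshold for split graphs.

## 2 Related work

The NP-completeness proof in [4] transforms EXACT COVER BY 3-SETS into an instance on a *split graph*, whose nodes form a clique and an independent set. The relative gap that it establishes tends to zero with the size of the instance. The same paper shows that the problem is polynomial for each fixed $u$, so a hardness result must let $u$ vary. Hakimi and Schmeichel [8] solve the problem on trees, and show that nothing is gained by placing replicas in the interior of edges. We use that idea in Section 5.2.

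The replica problem is a special case of metric uncapacitated facility location. For the general problem, Guha and Khuller [6] derived the lower bound 1.463… from Feige's theorem on set cover [5], and Li [11] obtained the ratio 1.488. The lower bound has now been matched, up to $\varepsilon$ as a consequence of [15], and exactly by Hajiaghayi, Mahdian and Mirrokni [7].

In the reduction of [6], a client pays 1 if it is covered and 3 if it is not. If facilities may also be opened at clients, an uncovered client may pay only 2. The argument then yields 1.278… for facility location and $1+1/e$ for the *p*-median problem.

The work closest to ours is that of Anand and Lee [1]. Assuming Khot's Unique Games Conjecture [9], they raised the bound $1+1/e$ to 1.416. Their clients are the edges of a $w$-uniform hypergraph, so a median at a client reaches other clients through only $w$ vertices. We adopt this accounting, and also their use of pairwise independence (see Austrin and Mossel [2]).

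In the negative instances of [1], a set of $sk$ vertices leaves a fraction of about $(1-s/(w-1))^w$ of the edges uncovered, where $k$ is the size of the intended cover. Anand and Lee explain that semidefinite programming stands in the way of replacing $w-1$ by $w$. Our new step makes this replacement by leaving the setting of uniform hypergraphs. Each vertex becomes a group of servers, and a partition system in the style of Feige [5] decides which members of the group are adjacent to a client.

A proof of the Unique Games Conjecture was recently given in the preprint [14]. Without it, our hardness results would be conditional on that conjecture. The algorithm in Section 7 does not depend on it.

## 3 Notation

### 3.1 The cost model

Let $G=(V,E)$ be a connected graph with $n$ nodes and hop distance $d(i,j)$. As in [4], the total write cost and total read cost of a nonempty replica set $R\subseteq V$ are
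$$A(R)=\sum_{j\in R}\sum_{i\in V}d(i,j),\qquad B(R)=\sum_{i\in V}d(i,R).$$
For uniform clients with update ratio $u$,
$$cost(R,u)=uA(R)+(1-u)B(R),\qquad mincost(u)=\min_R cost(R,u).$$
The *p*-median problem is to minimize $B(R)$ subject to $|R|=p$. We write $[r]=\{1,\dots,r\}$ and $x_+=\max(x,0)$.

### 3.2 Three known results

A *unique game* consists of finite sets $U$ and $Y$ and an explicitly listed rational distribution on constraints $(v,y,\pi)$. Here $v\in U$, $y\in Y$, and $\pi$ is a permutation of $[r]$. The *value* of the game is the maximum, over labelings $\ell:U\cup Y\to[r]$, of the probability that $\pi(\ell(v))=\ell(y)$.

**Fact A** (Unique Games Theorem [14]). *For every $\delta>0$ there is an $r$ for which it is NP-hard to distinguish games of value at least $1-\delta$ from games of value at most $\delta$.*

We may assume that $v$ is uniformly distributed on $U$. Indeed, start with equally likely constraints, make one copy of $v$ for each constraint containing it, and let each constraint use a random copy. This does not change the value. Further copying makes $|U|$ larger than any given constant.

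Let $\Sigma=\{0,\dots,q-1\}$, $q\ge2$, with the uniform distribution. A function $g:\Sigma^r\to[0,1]$ has an orthogonal (Efron–Stein) decomposition $g=\sum_{J\subseteq[r]}g_J$. Its low-degree influences are
$$\mathrm{Inf}^{\le L}_b(g)=\sum_{J\ni b,\ |J|\le L}\|g_J\|_2^2 .$$
Each influence is a convex function of $g$, and their sum over $b\in[r]$ is at most $L$.

**Fact B** (Mossel [12]; see Theorem 2.5 in the arXiv version of [2]). *Fix a distribution on $\Sigma^w$ with full support whose coordinates are uniform and pairwise independent. For every $\varepsilon>0$ there are $\tau>0$ and $L$, independent of $r$, with the following property. Let $f^1,\dots,f^w$ be the rows of a matrix with $r$ independent columns from this distribution. If $g:\Sigma^r\to[0,1]$ has $\mathrm{Inf}_b^{\le L}(g)<\tau$ for all $b$, then*
$$\Big|\mathbb E\prod_{i=1}^w g(f^i)-(\mathbb Eg)^w\Big|\le\varepsilon .$$

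For $0<\eta<1$, let $Tg(f)$ be the expected value of $g$ after each coordinate of $f$ is independently resampled with probability $\eta$. The General Hypercontractivity Theorem ([13], Chapter 10) gives $\|Tg\|_2\le\|g\|_{2/(1+\sigma)}$ for some $\sigma=\sigma(q,\eta)\in(0,1)$. We use it in the following form.

**Fact C.** *For all $r$ and all $g:\Sigma^r\to[0,1]$, we have $\|Tg\|_2^2\le(\mathbb Eg)^{1+\sigma}$.*

## 4 A covering problem

A *site system of width $w$* has $m$ *sites*, a set of *servers*, and a set of *readers*. Every server belongs to one site. Every reader $c$ has a positive rational weight $\mu(c)$, and the weights sum to 1. A reader lists $w$ sites, possibly with repetition. It is adjacent to some servers, all of which belong to sites on its list.

For a set $S$ of servers and a set $M$ of sites, let $miss(S,M)$ be the total weight of the readers that have no neighbor in $S$ and list no site of $M$. Throughout the paper,
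$$q=w-1,\qquad k=m/q .$$

**Lemma 1.** *Fix $w\ge3$ and $\varepsilon>0$. It is NP-hard to distinguish between the following two cases for a site system of width $w$ in which $k$ is an integer:*

*(Y) Some set $S$ of $k$ servers has $miss(S,\emptyset)\le\varepsilon$.*

*(N) For all $S$ and $M$,*
$$miss(S,M)\ \ge\ \Big(1-\frac{|S|}{wk}-\frac{|M|}{m}\Big)_+^{w}-\varepsilon .$$

*This remains true if every reader has weight at most $\varepsilon/m$, and the neighbors of every server have total weight at most $\varepsilon$.*

*Proof.* We transform a unique game into a site system. In the intended solution, a reader occasionally finds a chosen server at all $w$ of its sites. This redundancy makes its sites pairwise independent. We make the reader adjacent to only one of these servers, so that the redundancy is of no use to other solutions.

It is enough to obtain (Y) and (N) with $3\varepsilon$ in place of $\varepsilon$, for rational $\varepsilon<1$.

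*The columns.* Let $\Omega=\Sigma\cup\{*\}$. A bar over a symbol or string means that each $*$ is replaced by $0$. A *clean column* in $\Omega^w$ is drawn as follows. Put $*$ in a uniformly random position. With probability $1/q^2$, fill all other positions with $0$. Otherwise fill them independently and uniformly from $\{1,\dots,q-1\}$.

Each entry has the distribution $\nu$ given by
$$\nu(*)=\frac1w,\qquad \nu(0)=\frac1{qw},\qquad \nu(1)=\dots=\nu(q-1)=\frac1q .$$
The barred entries are uniform and pairwise independent. Indeed, for nonzero $a,a'$, two barred entries take the values $(0,0)$, $(0,a)$ and $(a,a')$ with respective probabilities
$$\frac1{q^2},\qquad \frac1w\cdot\frac{1-q^{-2}}{q-1},\qquad \frac{w-2}{w}\cdot\frac{1-q^{-2}}{(q-1)^2},$$
and all three equal $1/q^2$.

A *noisy column* is obtained from a clean one by resampling each entry from $\nu$, independently with probability $\eta=\varepsilon$. The barred noisy column satisfies the hypotheses of Fact B. Take $\tau$ and $L$ from Fact B and $\sigma$ from Fact C. Decrease $\tau$ if necessary, and then choose $\delta$, so that
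$$wq\,\tau^{\sigma/2}\le\varepsilon,\qquad w\delta\le\varepsilon,\qquad (1+L)\delta/\tau\le\varepsilon. \tag{4.1}$$
Take a game from Fact A for this $\delta$, with $v$ uniform and $|U|\ge w/\varepsilon$.

*The system.* The sites are the pairs $(v,f)\in U\times\Sigma^r$. The servers of the site $(v,f)$ are the triples $(v,f,a)$ with $a\in[r]$ and $f_a=0$. For a string $z$, let $z\circ\pi$ be the string whose entry at $a$ is $z_{\pi(a)}$. The readers are the outcomes of the following experiment, weighted by their probabilities.

1. Choose $y$ from its marginal distribution. Given $y$, choose $w$ independent constraints $(v_i,y,\pi_i)$.
2. Choose a matrix with $r$ independent noisy columns, and call its rows $z^1,\dots,z^w$.

For each $i$, this reader lists the site $(v_i,\bar z^i\circ\pi_i)$, and is adjacent to the servers $(v_i,\bar z^i\circ\pi_i,a)$ for which $z^i_{\pi_i(a)}=*$.

Since $w$ and $r$ are constants, the construction takes polynomial time. Each listed site is uniformly distributed, so the neighbors of a server weigh at most $w/m\le\varepsilon$. Splitting every reader into $\lceil m/\varepsilon\rceil$ equal copies gives the required bound on individual weights.

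CASE I: The game has value at least $1-\delta$.

Let $\ell$ be an optimal labeling, and let $S$ consist of all servers of the form $(v,f,\ell(v))$. Then $|S|=m/q$. With probability at least $1-w\delta$, all $w$ constraints of a reader are satisfied. With probability at least $1-\eta$, column $\ell(y)$ contains a $*$. When both events occur, the reader has a neighbor in $S$. Thus $miss(S,\emptyset)\le2\varepsilon$.

CASE II: The game has value at most $\delta$.

Fix $S$ and $M$. Call a site outside $M$ *free* if it has no server in $S$, and *single* if it has exactly one. For a single site $(v,f)$, denote that server by $(v,f,a(v,f))$.

Give $\Omega^r$ the distribution $\nu^r$, and define $h_v:\Omega^r\to\{0,1\}$ as follows. Put $h_v(z)=1$ if $(v,\bar z)$ is free, or if it is single and $z_{a(v,\bar z)}\ne*$. Otherwise put $h_v(z)=0$. Let
$$g_v(f)=\mathbb E[\,h_v(z)\mid\bar z=f\,].$$
This equals $1$ at free sites, $1/w$ at single sites, and $0$ elsewhere. Averaging over the constraints $(v,y,\pi)$ conditioned on $y$, put
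$$h_y(z)=\mathbb E\,h_v(z\circ\pi),\qquad g_y(f)=\mathbb E\,g_v(f\circ\pi).$$

A reader with $h_{v_i}(z^i\circ\pi_i)=1$ for every $i$ is counted in $miss(S,M)$. Hence
$$miss(S,M)\ge\mathbb E_y\,\mathbb E\prod_{i=1}^w h_y(z^i). \tag{4.2}$$
If a site outside $M$ has $j$ servers in $S$, then $1-g_v(f)\le jq/w$ there, because $2q\ge w$. Averaging over all sites gives
$$\mathbb E_y\,\mathbb E g_y\ \ge\ 1-\frac{|S|}{wk}-\frac{|M|}m . \tag{4.3}$$

Fact B cannot be applied to $h_y$, since the unbarred rows are not pairwise independent. We shall show that $h_y$ may be replaced by $g_y$ for almost all $y$.

For $x\in\Omega$ let $\psi(x)=\mathbf 1[x=*]-(q/w)\mathbf 1[\bar x=0]$. Then $|\psi|\le1$ and $\mathbb E[\psi(x)\mid\bar x]=0$. At a single site, $h_v(z)=1/w-\psi(z_{a(v,\bar z)})$. Therefore
$$h_y(z)-g_y(\bar z)=-\sum_{b=1}^r e_{y,b}(\bar z)\,\psi(z_b), \tag{4.4}$$
where
$$e_{y,b}(f)=\Pr\big[\,(v,f\circ\pi)\text{ is single and }\pi(a(v,f\circ\pi))=b\ \big|\ y\,\big].$$
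Note that $\sum_b e_{y,b}\le1$, and that $e_{y,b}(f)=0$ unless $f_b=0$.

Call $y$ *good* if $\mathbb E e_{y,b}<\tau$ and $\mathrm{Inf}_b^{\le L}(g_y)<\tau$ for all $b$. Two random labelings show that most $y$ are good.

For the first, label each $y$ that violates the first condition by a violating $b$. Label each $v$ by $a(v,f)$ for a uniformly random $f$, or arbitrarily if $(v,f)$ is not single. Conditioned on a violating $y$, a constraint is satisfied with probability at least $\mathbb E e_{y,b}\ge\tau$. Such $y$ therefore have total probability at most $\delta/\tau$.

The second is the usual decoding by influences [10]. Label each $y$ that violates the second condition by a violating $b$. Give $v$ each label $a$ with probability at least $\mathrm{Inf}_a^{\le L}(g_v)/L$. By convexity,
$$\mathbb E\big[\mathrm{Inf}^{\le L}_{\pi^{-1}(b)}(g_v)\ \big|\ y\big]\ge\mathrm{Inf}_b^{\le L}(g_y)\ge\tau .$$
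Such $y$ therefore have total probability at most $L\delta/\tau$. By (4.1), $y$ is good with probability at least $1-\varepsilon$.

Now fix a good $y$. Let $e'_b(f)$ be the value of $e_{y,b}$ at the string obtained from $f$ by setting $f_b=0$. This function does not depend on $f_b$, it has mean $q\,\mathbb E e_{y,b}$, and it may replace $e_{y,b}$ in (4.4).

Write $T$ also for resampling from $\nu$ on $\Omega^r$. On functions of $\bar z$ the two meanings of $T$ agree. Since $\mathbb E\psi=0$, (4.4) gives
$$Th_y(z)-Tg_y(\bar z)=-(1-\eta)\sum_b Te'_b(\bar z)\,\psi(z_b).$$
Conditioned on $\bar z$, the variables $\psi(z_b)$ are independent and have mean zero. The summands are thus orthogonal, and by Fact C,
$$\mathbb E\big(Th_y(z)-Tg_y(\bar z)\big)^2\le\sum_b\|Te'_b\|_2^2\le\sum_b(q\,\mathbb E e_{y,b})^{1+\sigma}\le q^2\tau^\sigma. \tag{4.5}$$

Let $x^1,\dots,x^w$ be the rows of the clean matrix. Each has distribution $\nu^r$, and they receive independent noise. Hence
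$$\mathbb E\prod_i h_y(z^i)=\mathbb E\prod_i Th_y(x^i),\qquad \mathbb E\prod_i g_y(\bar z^i)=\mathbb E\prod_i Tg_y(\bar x^i).$$
All factors lie in $[0,1]$. Exchanging them one at a time and using (4.5), we see that the two expectations differ by at most $wq\tau^{\sigma/2}\le\varepsilon$. Fact B now gives
$$\mathbb E\prod_i h_y(z^i)\ge(\mathbb Eg_y)^w-2\varepsilon$$
for every good $y$. By (4.2) and Jensen's inequality,
$$miss(S,M)\ge\mathbb E_y(\mathbb Eg_y)^w-3\varepsilon\ge(\mathbb E_y\mathbb Eg_y)^w-3\varepsilon .$$
Together with (4.3), this proves (N). □

## 5 Hardness of approximation

For $\rho\ge1$, consider the following promise problem. For $\rho=1$ it is the problem proved NP-complete in [4].

$\rho$-GAP REPLICA PROBLEM

INSTANCE: A connected graph $G$ and rationals $u\in[0,1]$ and $K$, such that either $mincost(u)\le K$ or $mincost(u)>\rho K$.

QUESTION: Which of the two inequalities holds?

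**Theorem 1.** *The 1.351-GAP REPLICA PROBLEM is NP-hard, even for graphs of maximum degree three. Hence, unless P = NP, no polynomial time algorithm approximates $mincost(u)$ within the factor 1.351.*

The idea is to attach a site system to a *hub* that contains almost all the nodes. The write cost of a replica is then nearly proportional to its distance from the hub. This makes a replica at a reader one and a half times as expensive as a replica at a server. We first analyze a weighted network, and then pass to hop distances and uniform clients.

### 5.1 A weighted network

Given a site system from Lemma 1, let $H$ be the graph whose vertices are the servers, the readers, and a hub $o$. Each adjacent reader and server are joined by an edge of length 1. The hub is joined to every server by an edge of length 2, and to every reader by an edge of length 3. Let $d_H$ be the shortest-path distance. Servers are at distance 2 from $o$, and readers at distance 3. For a set $Q$ of vertices, put
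$$A_H(Q)=\sum_{v\in Q}d_H(o,v),\qquad B_H(Q)=\sum_c\mu(c)\,d_H(c,Q\cup\{o\}).$$

**Lemma 2.** *Suppose that (N) holds, and that $Q$ contains $sk$ servers and $tk$ readers. Then, for all $\alpha,\beta\ge0$,*
$$B_H(Q)\ge1+(\alpha+\beta)(w-s)-\frac{w^2}{q}\beta t-q\big(\alpha^{w/q}+\beta^{w/q}\big)-(2+t)\varepsilon .$$

*Proof.* Let $S$ be the set of servers in $Q$, and $M$ the set of sites listed by the readers in $Q$. Then $|M|/m\le wt/q$.

Consider a reader $c\notin Q$. Its distance from $Q\cup\{o\}$ is at least 1, and at least 2 if it has no neighbor in $S$. A vertex at distance exactly 2 from $c$ is a reader that shares a neighbor with $c$, and hence shares a listed site. So the distance is at least 3 if, in addition, $c$ lists no site of $M$.

A reader $c\in Q$ contributes at most $2\mu(c)$ to $1+miss(S,\emptyset)+miss(S,M)$. These contributions total at most $2tk\varepsilon/m\le t\varepsilon$. Thus
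$$\begin{aligned}B_H(Q)&\ge1+miss(S,\emptyset)+miss(S,M)-t\varepsilon\\ &\ge1+\Big(1-\frac sw\Big)_+^w+\Big(1-\frac sw-\frac{wt}q\Big)_+^w-(2+t)\varepsilon .\end{aligned}$$
For $\theta\ge0$, the convex function $x_+^w$ lies above its tangent at $\theta^{1/q}$, which is $w\theta x-q\theta^{w/q}$. Use $\theta=\alpha$ for the first power and $\theta=\beta$ for the second. □

### 5.2 Hop distances and uniform clients

For rational $\varphi\in(0,1]$, let
$$\Phi=\min_Q\big(\varphi A_H(Q)+B_H(Q)\big).$$
All constants implied by $O(\cdot)$ from here on are absolute.

**Lemma 3.** *For fixed $\varepsilon\in(0,1)$, one can construct from $H$ and $\varphi$, in polynomial time, a connected graph $G$ of maximum degree three, a rational $u\in(0,1)$ and an integer $N$ such that*
$$\Phi\le\frac{mincost(u)}{(1-u)N^4}\le\Phi+O(\varepsilon).$$

*Proof.* Let $\Lambda=\lceil1/\varepsilon\rceil$, and define $u$ by $u/(1-u)=\varphi/\Lambda$. Choose $N\ge\Lambda$ to be at least the number of vertices and edges of $H$, and large enough that $\Lambda\log N\le\varepsilon N$. Put $W(o)=\Lambda$, $W(c)=\mu(c)$ for readers, and $W=0$ for servers.

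Replace each vertex $v$ of $H$ by a balanced binary tree $G_v$ with $2N+\lceil N^3W(v)\rceil$ nodes, at least $N$ leaves, and height $O(\log N)$. Replace each edge of length $\ell$ by a path of $\ell N$ edges between leaves of the two trees, using no leaf twice. The resulting graph $G$ is connected and has maximum degree three. Apart from $N^3W(v)$ nodes in each $G_v$, it has $O(N^2)$ nodes.

*Upper bound.* Let $Q$ attain $\Phi$. We may assume that $o\in Q$. Comparison with the set $\{o\}$ shows that $\Phi\le3$, and so $\varphi|Q|=O(1)$. Let $R$ consist of the roots of the trees $G_v$, $v\in Q$.

Distances in $H$ are at most 6, so a shortest path in $H$ has at most seven vertices. The distance between a node of $G_v$ and a node of $G_{v'}$ is therefore at most $Nd_H(v,v')+O(\log N)$, and all distances in $G$ are $O(N)$. It follows that
$$A(R)\le\Lambda N^4\big(A_H(Q)+O(\varepsilon)|Q|\big),\qquad B(R)\le N^4\big(B_H(Q)+O(\varepsilon)\big).$$
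These estimates give the upper bound.

*Lower bound.* Assign to each node $j$ of $G$ a random vertex $\hat j$ of $H$. If $j\in G_v$, let $\hat j=v$. If $j$ lies on the path replacing the edge $vv'$, a fraction $\lambda$ of the way from $v$, let $\hat j=v'$ with probability $\lambda$, and $\hat j=v$ otherwise. We claim that for every vertex $x$ of $H$ and every $i\in G_x$,
$$d(i,j)\ge N\,\mathbb E\,d_H(x,\hat j). \tag{5.1}$$
Contracting the trees does not increase distances, so this is clear when $j$ lies in a tree. Otherwise, if the edge $vv'$ has length $\ell$, the contraction gives
$$d(i,j)\ge N\min\{d_H(x,v)+\lambda\ell,\ d_H(x,v')+(1-\lambda)\ell\}.$$
Since $|d_H(x,v)-d_H(x,v')|\le\ell$, both terms in the minimum are at least $(1-\lambda)d_H(x,v)+\lambda d_H(x,v')$. This proves (5.1).

For any replica set $R$, let $\hat R=\{\hat j:j\in R\}$. Apply (5.1) to the hub and to the readers. As a minimum of expectations is at least the expectation of the minimum,
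$$A(R)\ge\Lambda N^4\,\mathbb EA_H(\hat R),\qquad B(R)\ge N^4\,\mathbb EB_H(\hat R). \tag{5.2}$$
Hence $cost(R,u)\ge(1-u)N^4\Phi$. □

### 5.3 Proof of Theorem 1

Use Lemma 1 with $w=6$, and put $\varphi=9/(40k)$. A set $Q$ with $sk$ servers and $tk$ readers has
$$\varphi A_H(Q)=0.45\,s+0.675\,t .$$
In case (Y), the $k$ given servers show that $\Phi\le1.45+2\varepsilon$.

In case (N), let $Q$ attain $\Phi$. Since $\Phi\le3$, we have $t\le5$. Apply Lemma 2 with $\alpha=57/160$ and $\beta=3/32$. Then $\alpha+\beta=0.45$ and $36\beta/5=0.675$, so the linear terms in $s$ and $t$ cancel against $\varphi A_H(Q)$:
$$\Phi\ge3.7-5\big(\alpha^{6/5}+\beta^{6/5}\big)-7\varepsilon .$$
Because $0.8135^5>\alpha$ and $0.6229^5>\beta$,
$$5\big(\alpha^{6/5}+\beta^{6/5}\big)<5(0.8135\,\alpha+0.6229\,\beta)=1.74103125 .$$
Thus $\Phi>1.95896-7\varepsilon$.

Finally, $1.351\cdot1.45=1.95895$. Fix a rational $K_0>1.45$ with $1.351K_0<1.95896$. Take $G$, $u$ and $N$ from Lemma 3, and put $K=(1-u)N^4K_0$. If $\varepsilon$ is a sufficiently small constant, then $mincost(u)\le K$ in case (Y), and $mincost(u)>1.351K$ in case (N). □

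## 6 The *p*-median problem

When medians are confined to a prescribed set of candidates, the approximation threshold is $1+2/e$ [15]. When every node is eligible, the best lower bound that we know of is the factor 1.416 of [1]. Lemma 1 improves it. (The agreement of the new constant with the ratio in [11] is a coincidence.)

**Theorem 2.** *It is NP-hard to approximate the p-median problem within the factor 1.488, where $p$ is part of the input and every node is both a client and a possible median. This holds for hop distances in connected graphs of maximum degree three.*

*Proof.* Use Lemma 1 with $w=4$, and let $p=k$. Construct $G$ as in Lemma 3, but with $W(o)=0$.

In case (Y), place medians at the roots of the trees of the $k$ given servers. In $H$, every reader is within distance 5 of every server. The distance estimates in Lemma 3 therefore give $B(R)\le N^4(1+O(\varepsilon))$.

In case (N), let $|R|=k$. The second inequality of (5.2) remains valid, and every outcome of $\hat R$ has $s+t\le1$. Apply Lemma 2 with $\alpha=169/320$ and $\beta=39/320$, for which $\alpha+\beta=16\beta/3=0.65$. We obtain
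$$B(R)/N^4\ge2.95-3\big(\alpha^{4/3}+\beta^{4/3}\big)-3\varepsilon .$$
Because $0.80832^3>\alpha$ and $0.4958^3>\beta$,
$$3\big(\alpha^{4/3}+\beta^{4/3}\big)<3(0.80832\,\alpha+0.4958\,\beta)<1.46196 .$$
Hence $B(R)>(1.48804-3\varepsilon)N^4$, and the theorem follows for small $\varepsilon$. □

## 7 The exact threshold for split graphs

We return to the graphs used in [4]. Let $\gamma_0=1.278\ldots$ be the solution of $\gamma_0=1+e^{-\gamma_0}$. A connected split graph has radius at most two, since a node of its clique is within two hops of every node.

The algorithm below uses scaled randomized rounding, a standard technique in facility location (see [3]). The lower bound adapts the calculation of Guha and Khuller [6] to write costs.

**Theorem 3.** *(a) For every fixed $\varepsilon>0$, a replica set of cost at most $(\gamma_0+\varepsilon)\,mincost(u)$ can be found in polynomial time in graphs of radius at most two.*

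*(b) For every fixed $\rho\in[1,\gamma_0)$, the $\rho$-GAP REPLICA PROBLEM is NP-hard for connected split graphs.*

*Proof.* (a) Solve the relaxation of the 0–1 program in [4]: minimize
$$\sum_{i,j}d(i,j)\big(ux_j+(1-u)y_{ij}\big)$$
subject to $0\le y_{ij}\le x_j\le1$ and $\sum_jy_{ij}=1$. Choose a rational $\gamma\in[\gamma_0,\gamma_0+\varepsilon/2]$, so that $e^{-\gamma}\le\gamma-1$. Let $o$ be within two hops of every node. Put $o$ in $R$, and add each node $j$ independently with probability $\min(1,\gamma x_j)$.

For a node $i$, let $t=\min\{1,\sum_{j:\,d(i,j)\le1}x_j\}$. Then
$$\sum_jd(i,j)y_{ij}\ge(1-x_i)+(1-t).$$
If $\gamma x_i\ge1$, then $d(i,R)=0$. Otherwise, since $d(i,R)\le2$ and the exponential function is convex,
$$\mathbb E\,d(i,R)\le1-\gamma x_i+e^{-\gamma t}\le1-\gamma x_i+(1-t)+e^{-\gamma}\le\gamma(1-x_i)+(1-t).$$
So the expected read cost is at most $\gamma$ times its fractional value. The same holds for the write cost, apart from the replica at $o$. Therefore
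$$\mathbb E\,cost(R,u)\le\gamma\,mincost(u)+2u(n-1).$$
Conditional expectations of the cost can be computed exactly, so a set meeting this bound can be found deterministically.

Every replica has write cost at least $u(n-1)$. If an optimal set has at least $4/\varepsilon$ elements, the last term is thus at most $(\varepsilon/2)\,mincost(u)$. To cover the other case, examine all sets with fewer than $4/\varepsilon$ elements, and return the best set found.

(b) Take a site system from Lemma 1, with $w$ large and $\varepsilon$ small. We may assume that the readers without neighbors weigh at most $\varepsilon$, since otherwise (Y) visibly fails. Let $N$ be an integer at least $1/\varepsilon$ times the total number of sites, servers and readers.

Form a clique on the servers. For each reader $c$ that has a neighbor, add $\lceil N\mu(c)\rceil$ copies of $c$, each joined to the neighbors of $c$. This connected split graph has between $(1-\varepsilon)N$ and $(1+\varepsilon)N$ nodes, and all its degrees are at most $2\varepsilon N$. Hence $\sum_id(i,j)\ge2N(1-O(\varepsilon))$ for every node $j$, and $\sum_id(i,j)\le2N(1+\varepsilon)$ for every server $j$.

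Put $F=e^{-\gamma_0}$. Choose a rational $u$ with $2ku/(1-u)$ within $\varepsilon$ of $F$, and measure costs in units of $(1-u)N$. In case (Y), the $k$ given servers cost at most $1+F+O(\varepsilon)$.

In case (N), let $|R|=sk$. If $s>10$, the write cost alone exceeds $2>\gamma_0(1+F)$. Otherwise $|R|=O(\varepsilon N)$. Each copy of a reader outside $R$ is at distance at least 1 from $R$, and at least 2 if it has no neighbor in $R$. By (N) with $M=\emptyset$, the cost is at least
$$Fs+1+(1-s/w)_+^w-O(\varepsilon).$$
As $w\to\infty$, the power tends to $e^{-s}$ uniformly on $[0,10]$. The function $Fs+1+e^{-s}$ has its minimum at $s=\gamma_0$, where it equals $\gamma_0(1+F)$. The ratio between the two cases therefore exceeds $\rho$ for suitable constants $w$ and $\varepsilon$. □

## 8 Conclusions

Using the Unique Games Theorem, we have strengthened the NP-completeness theorem of [4] to hardness of approximation, and obtained the following answers to its Question 5, assuming P ≠ NP. For split graphs, and for graphs of radius at most two, the infimum of the ratios achievable in polynomial time is exactly $\gamma_0=1.278\ldots$ (Theorem 3). For general graphs, and already for maximum degree three, it is at least 1.351 (Theorem 1), while [7] shows that it is at most 1.463…. For the *p*-median problem with all nodes eligible, it lies between 1.488 (Theorem 2) and $1+2/e$. The exact thresholds in these last two cases remain open.
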